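# An Elementary Proof of the Generalization Bound for Learning to Generate Projections of Linear Programming Problems

Claude

*Autonomous unpublished manuscript*

## Abstract

We give an elementary proof of the pseudo-dimension bound of Iwata & Sakaue (2025) for neural networks that generate projection matrices of linear programming problems (LPs). The existing proof rests on vertex enumeration, Cramer's rule, and Warren's theorem from real algebraic geometry. Our proof needs none of them. It handles the projected LP by eliminating one variable at a time, and it counts sign patterns of polynomials by a dimension count and the Cauchy–Schwarz inequality. The proof is self-contained, and it yields the full bound under the original assumptions.

## 1. Introduction

High-dimensional linear programming problems (LPs) can be solved approximately by restricting their variables to a low-dimensional subspace. The projection matrix that specifies the subspace can be learned from past instances (Sakaue & Oki, 2024), or it can be generated for each instance by a neural network (Iwata & Sakaue, 2025). For the latter approach, Theorem 5.1 of Iwata & Sakaue (2025) bounds the pseudo-dimension of the resulting objective values, and hence the number of training LPs that suffices for generalization.

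Although the final calculation in their proof is short, it depends on three substantial results. The first is a partition of the network's parameter space (Cheng et al., 2024). The second is a description of the optimal value of a parametric LP (Sakaue & Oki, 2024, Lemma 4.3), which is proved by doubling the variables so that an optimal vertex exists, enumerating the bases, and applying Cramer's rule. The third is the bound of Warren (1968) on sign patterns, which also underlies the first. Warren's bound is the deepest of the three, since its proof uses Bézout's theorem and the topology of real algebraic sets.

To simplify the argument, we use the fact that the pseudo-dimension depends only on the logarithm of the number of sign patterns. We can therefore afford polynomials whose degree is exponential in the reduced dimension, and plain substitution then replaces vertex enumeration. We can also afford to square the number of sign patterns, and linear algebra then replaces Warren's theorem.

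Our contributions are the following: 1) We treat the projected LP by an induction whose only geometric ingredient is that a nonempty closed interval is either the whole line or has an endpoint. 2) We give a short linear-algebra proof of a Warren-type bound. 3) We derive the theorem of Iwata & Sakaue (2025) from these two lemmas, with no appeal to any result on polyhedra, neural networks, or algebraic geometry.

## 2. Related Work

Sakaue & Oki (2024) analyzed a projection matrix shared by all instances, and Iwata & Sakaue (2025) extended the analysis to generated matrices. Nguyen & Nguyen (2025) treated both settings for convex quadratic programs with bounded feasible regions. They regularize the objective, enumerate active sets, and apply the Goldberg–Jerrum framework, which again relies on Warren's theorem. Iwata & Futami (2025) used covering numbers instead, but their assumption of a positive definite quadratic term excludes LPs. More general value functions have been analyzed through real quantifier elimination (Le et al., 2026) and block elimination (Nguyen & Nguyen, 2026), both of which need heavier tools than vertex enumeration.

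Several of our ideas come from earlier work. Refining a partition one layer at a time is due to Bartlett et al. (1998); see also Bartlett et al. (2019) and Cheng et al. (2024). We retain this outline and the closing logarithmic estimate used by Iwata & Sakaue (2025). Eliminating a variable by substituting candidate endpoints is the virtual substitution method (Weispfenning, 1988; Loos & Weispfenning, 1993), of which Lemma 4.1 is a simple instance. A similar recursion appears in the LP algorithm of Seidel (1991).

Rónyai et al. (2001) bounded the number of *zero* patterns of polynomials by the dimension of a space spanned by their products. Lemma 4.2 carries this idea over to *sign* patterns. The rank inequality needed there is a special case of the sign-rank theorem of Forster (2002), and we prove it directly. Like Forster, we normalize the vectors before estimating inner products. We avoid his isotropic position, however, and only rescale coordinates, as in matrix scaling (Sinkhorn, 1964). We are not aware of an earlier proof of a sign-pattern bound along these lines.

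## 3. Preliminaries

An LP instance $\boldsymbol\pi=(\mathbf c,\mathbf A,\mathbf b)\in\mathbb R^N\times\mathbb R^{M\times N}\times\mathbb R^M$ asks to maximize $\mathbf c^\top\mathbf x$ subject to $\mathbf A\mathbf x\le\mathbf b$. For a projection matrix $\mathbf P\in\mathbb R^{N\times K}$, the projected LP has optimal value

$$u(\mathbf P,\boldsymbol\pi)=\max_{\mathbf y\in\mathbb R^K}\{\mathbf c^\top\mathbf P\mathbf y\mid\mathbf A\mathbf P\mathbf y\le\mathbf b\}.\tag{1}$$

Let $\operatorname{sgn}(z)=1$ for $z\ge0$ and $\operatorname{sgn}(z)=0$ for $z<0$. The *sign pattern* of functions $p_1,\dots,p_m$ at $\boldsymbol\theta$ is $(\operatorname{sgn}p_1(\boldsymbol\theta),\dots,\operatorname{sgn}p_m(\boldsymbol\theta))$. We write $[m]=\{1,\dots,m\}$. Norms are Euclidean, and logarithms are to base two.

## 4. Proposed Method

Our method consists of two independent lemmas. The first reduces feasibility to a sign pattern, and the second counts sign patterns.

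### 4.1. Eliminating Variables

**Lemma 4.1.** *Let $g_1,\dots,g_m$ be affine functions of $\mathbf y\in\mathbb R^k$ whose coefficients, including the constant terms, are polynomials in $\boldsymbol\theta$ of degree at most $\Delta$. There are at most $(m+1)^{k+1}-1$ polynomials in $\boldsymbol\theta$, of degree at most $3^k\Delta$, whose sign pattern determines whether the system $g_1\ge0,\dots,g_m\ge0$ is feasible.*

*Proof.* We use induction on $k$. For $k=0$, take $g_1,\dots,g_m$ themselves. For $k\ge1$, write $g_i=a_iy_k+h_i$, where $h_i$ is affine in $y_1,\dots,y_{k-1}$. Define $m+1$ systems in these $k-1$ variables by

$$\begin{aligned}\mathcal G_0&:\quad h_j\ge0\quad\text{for all }j\in[m],\\ \mathcal G_i&:\quad a_i^2h_j-a_ia_jh_i\ge0\quad\text{for all }j\in[m]\qquad(i\in[m]).\end{aligned}$$

System $\mathcal G_0$ results from substituting $y_k=0$. When $a_i\ne0$, system $\mathcal G_i$ results from substituting $y_k=-h_i/a_i$ and multiplying by $a_i^2$.

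For every $\boldsymbol\theta$, the original system is feasible if and only if $\mathcal G_0$ is feasible or some $\mathcal G_i$ with $a_i\neq0$ is feasible. The substitutions prove the "if" part. For the converse, fix the first $k-1$ coordinates of a solution. The feasible values of $y_k$ form a nonempty closed interval. Either it is $\mathbb R$ and contains $0$, or it has an endpoint, which equals $-h_i/a_i$ for some $i$ with $a_i\ne0$.

The coefficients of the new systems have degree at most $3\Delta$. Collect the polynomials that the induction hypothesis gives for them, and add $-a_1^2,\dots,-a_m^2$, whose signs tell which $a_i$ vanish. All degrees are at most $3^k\Delta$, and the number of polynomials is at most $(m+1)((m+1)^k-1)+m=(m+1)^{k+1}-1$. $\square$

### 4.2. Counting Sign Patterns

**Lemma 4.2.** *Any $m$ polynomials of degree at most $\Delta$ on $\mathbb R^W$ have at most $r^2$ sign patterns, where $r=\binom{m\Delta+W}{W}$. In particular, if $m\Delta\le tW$ with $t\ge1$, they have at most $(6t)^{2W}$ sign patterns.*

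*Proof.* Suppose that $p_1,\dots,p_m$ have distinct sign patterns at $\boldsymbol\theta_1,\dots,\boldsymbol\theta_n$. Adding a sufficiently small positive constant to each $p_i$ preserves these patterns and makes every $p_i(\boldsymbol\theta_j)$ nonzero. For $S\subseteq[m]$, define $\mathbf v_S\in\mathbb R^n$ and $\boldsymbol\chi_S\in\{-1,+1\}^n$ by

$$v_{Sj}=\prod_{i\in S}p_i(\boldsymbol\theta_j),\qquad\chi_{Sj}=\frac{v_{Sj}}{|v_{Sj}|}.$$

The span of the vectors $\mathbf v_S$ has dimension at most $r$, the number of monomials of degree at most $m\Delta$. Let $\mathbb E$ denote the average over all $S$. For $j\ne j'$, some $p_i$ has opposite signs at $\boldsymbol\theta_j$ and $\boldsymbol\theta_{j'}$, so adding $i$ to $S$ or removing it negates $\chi_{Sj}\chi_{Sj'}$. Hence $\mathbb E[\boldsymbol\chi_S\boldsymbol\chi_S^\top]=\mathbf I$.

Now multiply the $j$th coordinate of every $\mathbf v_S$ by $w_j>0$, where $\prod_jw_j=1$. This changes neither the signs nor the dimension of the span. Choose $\mathbf w$ to minimize the resulting value of $\mathbb E\log\|\mathbf v_S\|^2$. A minimizer exists because the admissible $\mathbf w$ form a closed set and, as no entry is zero, this continuous objective tends to infinity with $\|\mathbf w\|$. From here on, $\mathbf v_S$ denotes the rescaled vector.

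Let $\mathbf Q$ be the orthogonal projector onto the span of the $\mathbf v_S$, and let $\rho_j=\|\mathbf Q\mathbf e_j\|$, where $\mathbf e_j$ is the $j$th standard basis vector. Then

$$\sum_j\rho_j^2=\mathbb E\|\mathbf Q\boldsymbol\chi_S\|^2=\operatorname{tr}\mathbf Q\le r.\tag{2}$$

Since $\mathbf Q\mathbf v_S=\mathbf v_S$, the Cauchy–Schwarz inequality gives

$$|v_{Sj}|=|\langle\mathbf Q\mathbf e_j,\mathbf v_S\rangle|\le\rho_j\|\mathbf v_S\|,\qquad\sum_j|v_{Sj}|=\langle\mathbf Q\boldsymbol\chi_S,\mathbf v_S\rangle\le\|\mathbf Q\boldsymbol\chi_S\|\,\|\mathbf v_S\|.$$

Thus every $\rho_j$ is positive, and

$$\sum_j\frac{v_{Sj}^2}{\rho_j}\le\|\mathbf v_S\|\sum_j|v_{Sj}|\le\|\mathbf Q\boldsymbol\chi_S\|\,\|\mathbf v_S\|^2.\tag{3}$$

Let $\rho$ be the geometric mean of the $\rho_j$. By Eq. (2) and the inequality of arithmetic and geometric means, $\rho\le\sqrt{r/n}$. The weights $\sqrt{\rho/\rho_j}$ have product one. By Eq. (3), rescaling once more with these weights multiplies $\|\mathbf v_S\|^2$ by at most $\rho\|\mathbf Q\boldsymbol\chi_S\|$. Minimality, concavity of the logarithm, and Eq. (2) now give

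$$0\le\mathbb E\log\bigl(\rho\|\mathbf Q\boldsymbol\chi_S\|\bigr)\le\log\bigl(\rho\sqrt r\bigr)\le\log\frac r{\sqrt n}.$$

Therefore $n\le r^2$. The second assertion follows from $r\le(e(m\Delta+W)/W)^W\le(6t)^W$. $\square$

## 5. Theoretical Analysis

We apply the two lemmas to the function class studied by Iwata & Sakaue (2025).

### 5.1. Settings

Fix positive integers $M$ and $K\le N$, and put $\mathcal P=[-1,+1]^{N\times K}$. Consider a set $\boldsymbol\Pi$ of instances of the size given in Section 3. As in the original theorem, Eq. (1) is assumed to define a function $u:\mathcal P\times\boldsymbol\Pi\to[0,B]$. The matrices $\mathbf P$ may be rank deficient, and the feasible regions may be unbounded or degenerate.

Let $f^{\mathrm N}_{\boldsymbol\theta}:\boldsymbol\Pi\to\mathcal P$ be the fully-connected ReLU network with the clipped ReLU squeezing function, defined in Appendix A.1. It has $L\ge1$ hidden layers, $U$ hidden units in total, and parameters $\boldsymbol\theta\in\mathbb R^W$. The class to be analyzed is

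$$\mathcal F^u_{\mathrm N}=\bigl\{\boldsymbol\pi\mapsto u(f^{\mathrm N}_{\boldsymbol\theta}(\boldsymbol\pi),\boldsymbol\pi)\mid\boldsymbol\theta\in\mathbb R^W\bigr\}.$$

### 5.2. Generalization Bound

A class $\mathcal F$ *shatters* $\boldsymbol\pi_1,\dots,\boldsymbol\pi_D$ if, for some thresholds $s_1,\dots,s_D$, the vector $(\operatorname{sgn}(f(\boldsymbol\pi_d)-s_d))_{d\in[D]}$ takes all $2^D$ values as $f$ ranges over $\mathcal F$. The *pseudo-dimension* $\operatorname{Pdim}(\mathcal F)$ is the supremum of such $D$.

**Theorem 5.1.** *In the setting of Section 5.1,*

$$\operatorname{Pdim}(\mathcal F^u_{\mathrm N})=O\bigl(WL\log(U+NK)+WK\log(2M)\bigr).\tag{4}$$

*In particular, the bound of Iwata & Sakaue (2025, Theorem 5.1) holds:*

$$\operatorname{Pdim}(\mathcal F^u_{\mathrm N})=O\bigl(WL\log(U+NK)+WK\log(LMK)\bigr).\tag{5}$$

Appendix A.2 contains the proof. Eq. (4) can also be extracted from the count in the original proof, so our contribution is the argument rather than a new rate. The sample-size guarantee that Iwata & Sakaue (2025) derive from Eq. (5) is unchanged.

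## 6. Conclusion

We proved the pseudo-dimension bound for generated LP projections using substitution, a dimension count, and elementary inequalities. Our lemmas are coarser than the results they replace: the degree grows by a factor of $3^K$ rather than $2K+1$, and the sign-pattern bound has exponent $2W$ rather than $W$. Both losses affect only the constant in Theorem 5.1. Since Lemma 4.2 is not specific to LPs, it can also replace Warren's theorem in other analyses that need the logarithm of the count only up to a constant factor.

## A. Theoretical Analysis

### A.1. Neural Networks

We recall the architecture analyzed by Iwata & Sakaue (2025). Layer $0$ outputs the $N+MN+M$ entries of $\boldsymbol\pi$. Layers $1,\dots,L$ are nonempty and contain $U$ units altogether, so $L\le U$. Layer $L+1$ has $NK$ units, whose outputs are the entries of $f^{\mathrm N}_{\boldsymbol\theta}(\boldsymbol\pi)$.

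Each unit computes a pre-activation $z$, which is a weighted sum of the previous layer's outputs, plus a bias if the unit is hidden. A hidden unit outputs $\max\{0,z\}$. A unit in the last layer outputs $-1+2\min\{\max\{0,z\},1\}$. The weights and biases form $\boldsymbol\theta\in\mathbb R^W$.

### A.2. Proof

*Proof of Theorem 5.1.* Suppose that $\boldsymbol\pi_d=(\mathbf c_d,\mathbf A_d,\mathbf b_d)$, $d\in[D]$, are shattered with thresholds $s_d$. We may assume that $x=D/W\ge1$. Put

$$\alpha=2(U+NK)(L+1),\qquad\beta=(M+2)^{K+1}3^K(L+1).$$

Starting from the single cell $\mathbb R^W$, we refine a partition once for each layer and once more for the LPs.

**Layers.** We ensure that, on every cell after round $\ell$, each output of layer $\ell$ on each instance is a polynomial in $\boldsymbol\theta$ of degree at most $\ell$. This holds for $\ell=0$.

In round $\ell\in[L+1]$, consider a current cell. On this cell, the pre-activations $z$ of layer $\ell$ on the $D$ instances are polynomials of degree at most $\ell$. Split the cell by the sign pattern of all the polynomials $z$ and $z-1$. On each piece, every output is a fixed one of $0$, $z$, $-1$, $2z-1$, and $1$, as required. We used at most $2D(U+NK)$ polynomials of degree at most $L+1$. By Lemma 4.2 with $t=\alpha x$, the cell splits into at most $(6\alpha x)^{2W}$ pieces.

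**LPs.** On a cell obtained after round $L+1$, the entries of $\mathbf P_d=f^{\mathrm N}_{\boldsymbol\theta}(\boldsymbol\pi_d)$ are polynomials of degree at most $L+1$. By Eq. (1), $u(\mathbf P_d,\boldsymbol\pi_d)\ge s_d$ holds exactly when the system

$$\mathbf b_d-\mathbf A_d\mathbf P_d\mathbf y\ge\mathbf 0,\qquad\mathbf c_d^\top\mathbf P_d\mathbf y-s_d\ge0$$

is feasible. This system has $M+1$ inequalities and $K$ variables. By Lemma 4.1, all $D$ threshold comparisons on the cell are determined by the sign pattern of at most $D(M+2)^{K+1}$ polynomials of degree at most $3^K(L+1)$. By Lemma 4.2 with $t=\beta x$, splitting the cell by this pattern gives at most $(6\beta x)^{2W}$ pieces.

**Counting.** The $D$ comparisons are constant on each final cell, so shattering requires

$$2^D\le(6\alpha x)^{2W(L+1)}(6\beta x)^{2W}.$$

Let $\lambda=4(L+2)$. Since $\log z\le z$ for $z>0$, we have $\log x\le x/\lambda+\log\lambda$. Taking logarithms and dividing by $W$ therefore gives

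$$x\le\frac x2+2(L+1)\log(6\alpha\lambda)+2\log(6\beta\lambda).$$

Using $L\le U$ and $U+NK\ge2$, we conclude that

$$D\le4W(L+1)\log(6\alpha\lambda)+4W\log(6\beta\lambda)=O\bigl(WL\log(U+NK)+WK\log(2M)\bigr),$$

which is Eq. (4). If $LMK\ge2$, then $2M\le(LMK)^2$, and Eq. (5) follows. If $L=M=K=1$, the second term of Eq. (4) is $W$ and is absorbed by the first, so Eq. (5) holds in this case too. $\square$
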